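# A fourth-power sparsity barrier for heavy-ball-based relaxed optimal thresholding pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thresholding algorithms are often run with an input sparsity $k$ larger than the sparsity $s$ of the signal. For iterative hard thresholding this compensates for poor conditioning: any restricted isometry constant $\delta<1$ is tolerated once $k/s$ is of order $\kappa^2$, where $\kappa=(1+\delta)/(1-\delta)$. We determine, up to constant factors, how far the guarantees of Sun, Zhou and Zhao for three heavy-ball-based optimal thresholding algorithms extend in this way. Let $s\ge4$ and let $\kappa$ be large. For the exact algorithms HBOT and HBOTP, the ratio $k/s$ needed for recovery from all $k$-sparse initial points is again of order $\kappa^2$. For the relaxed pursuit HBROTP$\omega$, with any fixed number $\omega$ of compressions, it is of order $\kappa^4$. The lower bound comes from one explicit noiseless instance on which the algorithm, started from zero, stalls for every sequence of step sizes and momentum parameters. The matching upper bound uses a step size of order $1/\kappa$ and small momentum, and it allows noise. For any fixed step size, there is a $\delta<1$ at which a $4$-sparse signal is missed for all large $k$. The constants are explicit but large.

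## 1 Introduction

A sparse linear inverse problem asks for an $s$-sparse vector $x\in\mathbb R^n$ given the measurements
$$y=Ax+\nu,\tag{1.1}$$
where $A\in\mathbb R^{m\times n}$ with $m<n$, and $\nu$ is noise. Thresholding algorithms approach it through the model
$$\min_z\{\|y-Az\|_2^2:\ \|z\|_0\le k\},\tag{1.2}$$
in which $k\ge s$ is chosen by the user. The basic examples are iterative hard thresholding (IHT) [3] and hard thresholding pursuit (HTP) [6]. Both keep the $k$ largest entries after a gradient step.

Optimal $k$-thresholding, due to Zhao [11], keeps instead the $k$ entries that fit $y$ best. This selection is a binary quadratic program. Practical versions replace it by a convex relaxation, called a compression, which is solved $\omega$ times per iteration [11, 12].

Sun, Zhou and Zhao [10] added a step size $\alpha$ and Polyak's heavy-ball term [9] with weight $\beta$. They analyzed the resulting algorithms under the restricted isometry property (RIP) [4]. Their condition for the exact algorithms HBOT and HBOTP is $\delta_k<0.2274$, with $\delta_{k+1}$ in place of $\delta_k$ for odd $k$. For the relaxed pursuit HBROTP$\omega$, the algorithm they test numerically, it is $\delta_{3k}<\gamma^\sharp(\omega)$, where $\gamma^\sharp(1)\approx0.2079$. They also advise choosing $k$ generously when $s$ is unknown [10, Section 2.3], although their conditions gain nothing from a gap between $k$ and $s$.

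For other methods such a gap is known to weaken the RIP requirement. Write $\kappa=(1+\delta)/(1-\delta)$ for the restricted condition number. Jain, Tewari and Kar [7] proved that $k/s$ of order $\kappa^2$ suffices for IHT and HTP. This order is necessary for IHT [8, 2] and for orthogonal matching pursuit with replacement [1]. It drops to $\kappa$ with the thresholding operators of Liu and Barber [8], or with the adaptive regularization of Axiotis and Sviridenko [1, 2]. The lower bounds of [8] concern operators that see only the vector being thresholded. Optimal thresholding also sees the objective, so one might expect it to do at least as well as IHT.

We show that this expectation fails for the relaxed pursuit. Let $\delta^*(k,s)$ be the best bound on $\delta_{3k}$ under which some choice of $(\alpha,\beta)$ guarantees recovery of all $s$-sparse signals (Definition 2.4). For $s\ge4$ and $k\ge256s$ we prove the following.

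- For HBOT and HBOTP, $1-\delta^*(k,s)$ is of order $(s/k)^{1/2}$ (Corollary 3.4).
- For HBROTP$\omega$ with fixed $\omega$, $1-\delta^*(k,s)$ is of order $(s/k)^{1/4}$ (Corollary 4.5). The counterexample starts from zero and does not depend on the step sizes or momentum parameters. It therefore also defeats line searches and other adaptive rules.

The fourth power comes from two conflicting demands on the step size. A missing index of the signal can be sure to pass the final hard thresholding only if $\alpha\gtrsim\kappa\sqrt{s/k}$. On the other hand, a compression pays for new entries by shrinking old ones. This can change the residual by a fraction of order $\sqrt\alpha$, whereas a gradient step changes it by a fraction of order $\alpha$. Once $\alpha\gtrsim1/\kappa$, the change can reverse the sign of the gradient on the missing indices, which then receive weight zero. Theorem 4.4 shows that, up to constants, the admissible window is exactly
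$$\kappa\sqrt{s/k}\ \lesssim\ \alpha\ \lesssim\ 1/\kappa .$$
In particular, the RIP bound for the unit-step algorithm ROTP$\omega$ of [11, 12] stays away from $1$ however large $k$ is.

Several tools are borrowed. The sufficient condition for the exact algorithms is essentially the argument of [7]. Spurious fixed points are used for lower bounds in [8, 1]. Perturbing the identity along block-constant vectors is a standard source of RIP counterexamples [5]. Comparing each compression with a binary weight vector follows [12].

Our results describe orders of growth as $\delta\to1$. They do not improve the constants of [10] at $k=s$, and they do not cover its fourth algorithm, HBROT$\omega$, which has no pursuit step.

Section 2 gives the notation, basic inequalities and algorithms. Section 3 constructs the example and treats HBOT and HBOTP. Section 4 treats HBROTP$\omega$.

## 2 Preliminary and algorithms

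### 2.1 Notations

Throughout, $1\le s\le k$ and $n>3k$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix. For an index set $\Omega$, its complement is $\overline\Omega$, and $z_\Omega$ agrees with $z$ on $\Omega$ and vanishes elsewhere. The operator $\mathcal H_k$ keeps $k$ entries of largest magnitude. We write $\circ$ for the entrywise product and $\mathbf e$ for the vector of ones, and set
$$\mathcal P^k=\{w\in[0,1]^n:\mathbf e^Tw=k\},\qquad \mathcal W^k=\mathcal P^k\cap\{0,1\}^n,\qquad f(z)=\|y-Az\|^2 .$$
For iterates $x^p$ we put $r_p=\|y-Ax^p\|$. A number $\delta\in[0,1)$ always determines
$$\mu=1-\delta,\qquad L=1+\delta,\qquad \kappa=L/\mu .$$

### 2.2 Definitions and basic inequalities

**Definition 2.1** [4]. The restricted isometry constant $\delta_q(A)$ is the least $\delta\ge0$ such that $(1-\delta)\|z\|^2\le\|Az\|^2\le(1+\delta)\|z\|^2$ for every $q$-sparse $z$.

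**Lemma 2.2.** *Let $\delta_{2k}(A)\le\delta$.*

(i) *If $|\Omega|\le2k$, then $\|(A^Tr)_\Omega\|\le\sqrt L\|r\|$ for all $r\in\mathbb R^m$.*

(ii) *If $W\in[0,1]^n$ and $\mathbf e^TW\le k$, then $\|A(d\circ W)\|\le\sqrt L\max_{|\Omega|\le k}\|d_\Omega\|$ for all $d\in\mathbb R^n$.*

(iii) *If $x,z$ are $k$-sparse, $g=A^T(y-Az)$ and $\Omega\supseteq\operatorname{supp}(x-z)$, then*
$$f(z)-f(x)\le2\|g_\Omega\|\,\|x-z\|-\mu\|x-z\|^2\le\|g_\Omega\|^2/\mu .$$

*Proof.* Part (i) holds because the column submatrix indexed by $\Omega$ has norm at most $\sqrt L$. For (ii), write $W$ as a convex combination of binary vectors with at most $k$ ones. Part (iii) follows from the identity
$$f(z')=f(z)-2\langle g,z'-z\rangle+\|A(z'-z)\|^2\tag{2.1}$$
with $z'=x$. ∎

The next lemma is the optimality condition for a compression.

**Lemma 2.3.** *Let $w$ minimize $f(v\circ w)$ over $\mathcal P^k$, and let $h=A^T(y-A(v\circ w))$. If $w_i<1$ and $w_l>0$, then $v_ih_i\le v_lh_l$.*

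*Proof.* For $i\ne l$, moving weight from $l$ to $i$ is feasible. The derivative in this direction is $-2(v_ih_i-v_lh_l)$, and it must be nonnegative. ∎

### 2.3 Algorithms

The algorithms of [10] start from $k$-sparse points $x^0,x^1$. At iteration $p\ge1$ they form
$$u^p=x^p+\alpha A^T(y-Ax^p)+\beta(x^p-x^{p-1}),\qquad\alpha>0,\ \beta\ge0.\tag{2.2}$$

**HBOT and HBOTP.**

- S1. Compute $u^p$ by (2.2).
- S2. Let $w^*$ minimize $f(u^p\circ w)$ over $\mathcal W^k$.
- S3. HBOT sets $x^{p+1}=u^p\circ w^*$. HBOTP lets $x^{p+1}$ minimize $f$ over the vectors supported in $\operatorname{supp}(u^p\circ w^*)$.

**HBROTP$\omega$.**

- S1. Compute $u^p$ by (2.2) and set $v^0=u^p$.
- S2. For $j=1,\dots,\omega$, let $w^j$ minimize $f(v^{j-1}\circ w)$ over $\mathcal P^k$, and set $v^j=v^{j-1}\circ w^j$.
- S3. Let $x^{p+1}$ minimize $f$ over the vectors supported in $\operatorname{supp}\mathcal H_k(v^\omega)$.

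All our results hold however ties are broken. In the negative results, the parameters may take different values $\alpha_p>0$ and $\beta_p\ge0$ at each iteration.

**Definition 2.4.** Fix one of these algorithms and the integers $k,s$. Call $\delta\in[0,1)$ *admissible* if there is a pair $(\alpha,\beta)$ such that $x^p\to x$ whenever $\delta_{3k}(A)\le\delta$, $x$ is $s$-sparse, $y=Ax$, and $x^0,x^1$ are $k$-sparse. Let $\delta^*(k,s)$ be the supremum of the admissible numbers, and put $\kappa^*(k,s)=(1+\delta^*)/(1-\delta^*)$.

Small values of $\delta$ are admissible by [10], so $\kappa^*\ge1$. Since $1-\delta^*=2/(\kappa^*+1)$, it is enough to find the order of $\kappa^*$.

## 3 Analysis of HBOT and HBOTP

We begin with the instance used in all the lower bounds. Its parameters are subject to
$$4\le s\le k,\qquad 14400\le\kappa\le144k.\tag{3.1}$$

**Example 3.1.** Assume (3.1) and fix an integer $\omega\ge1$. In this section one may take $\omega=1$. Put
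$$\epsilon=12/\sqrt\kappa,\qquad\eta=1/\epsilon,\qquad M=100\,\omega\eta,\qquad\ell=\lfloor(s-2)/2\rfloor .$$
Then $\epsilon\le1/10$, $\epsilon^2k\ge1$, $k\ge100$ and $\ell\ge s/5$. Take six disjoint blocks of indices $\{1\},\{2\},J,D,U,V$ with
$$|J|=k-2,\qquad|D|=\lceil9\epsilon^2k\rceil\le10\epsilon^2k,\qquad|U|=|V|=\ell .$$

Let $[t_1,\dots,t_6]$ denote the vector whose entries on the $i$th block all equal $t_i$ divided by the square root of the block size. These vectors form a subspace $E$, on which $t_1,\dots,t_6$ are orthonormal coordinates. Let $A_0$ be the square matrix, indexed by the six blocks, that is the identity on $E^\perp$ and acts on $E$ by
$$B=\begin{pmatrix}
1&-1/M&0&0&\eta/M^2&-2\eta/M^2\\
0&1&0&-1/M&-2\epsilon/M&0\\
0&0&1&0&-1&2\\
0&0&0&1&1+\epsilon&-1\\
0&0&0&0&-1+\epsilon&1\\
0&0&0&0&1&-1
\end{pmatrix}.$$

Add a seventh block $Z$ of $6k$ indices. Let the rows of $A_Z$ be an orthonormal basis of the hyperplane $\mathbf e^\perp\subset\mathbb R^{6k}$. Set $A=\operatorname{diag}(A_0,A_Z)$, so that $m<n$. Bracket vectors are padded with zeros to length $m$ or $n$. Define
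$$
\begin{aligned}
x&=[M^2+1+(2+\eta^2)/M^2,\ M+2/M,\ 0,\ 0,\ \eta,\ \eta],\\
y&=Ax=[M^2,M,\eta,1,1,0],\\
\hat x&=[M^2+1,M,\eta,0,0,0].
\end{aligned}
$$
The signal $x$ has $2\ell+2\le s$ nonzero entries. The support of $\hat x$ is $T=\{1,2\}\cup J$, which has $k$ elements. Direct multiplication gives
$$y-A\hat x=[0,0,0,1,1,0],\qquad\hat g:=A^T(y-A\hat x)=[0,0,0,1,2\epsilon,0].\tag{3.2}$$
Thus $\hat x$ is the least squares solution on $T$, and it misses the blocks $U$ and $V$ of the signal.

In Section 4, the block $D$ will act as a decoy during the compressions. The two large entries of $x$ will steer the iterates from zero to $\hat x$.

**Lemma 3.2.** *In Example 3.1,*
$$\tfrac{\epsilon^2}{9}\|z\|^2\le\|Az\|^2\le16\|z\|^2\quad\text{for all $3k$-sparse }z,\tag{3.3}$$
$$\|Az\|^2\ge\tfrac13\|z\|^2\quad\text{for all $z$ vanishing on }V\cup Z.\tag{3.4}$$

*Proof.* Obtain $B_0$ from $B$ by setting the five entries that involve $M$ to zero. The Frobenius norm gives $\|B-B_0\|\le2/M\le\epsilon/50$. The matrix $B_0$ is the direct sum of $I_2$ and a $4\times4$ matrix of Frobenius norm $\sqrt{13+2\epsilon^2}$. Hence $\|B\|\le4$.

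The solution of $B_0t=c$ is $t_1=c_1$, $t_2=c_2$ and
$$t_5=\eta(c_5+c_6),\quad t_6=t_5-c_6,\quad t_4=c_4-c_5-2c_6,\quad t_3=c_3+2c_6-t_5 .$$
Separating the terms that contain $\eta$ gives $\|B_0^{-1}\|\le\sqrt6\,\eta+\sqrt{12}\le2.8\eta$. So the singular values of $B$ are at least $\epsilon/2.8-\epsilon/50\ge\epsilon/3$. For a $3k$-sparse $z\in\mathbb R^{6k}$, the quantity $\|A_Zz\|^2=\|z\|^2-(\mathbf e^Tz)^2/(6k)$ lies between $\|z\|^2/2$ and $\|z\|^2$. This proves (3.3).

The Gram matrix of the first five columns of $B_0$ is the direct sum of $I_2$ and
$$\begin{pmatrix}1&0&-1\\0&1&1+\epsilon\\-1&1+\epsilon&4+2\epsilon^2\end{pmatrix}.$$
Since $0.64\cdot3.64>1+(1+\epsilon)^2$, a Schur complement shows that its eigenvalues exceed $0.36$. The first five columns of $B$ therefore have least singular value at least $0.6-\epsilon/50>1/\sqrt3$. This proves (3.4). ∎

We call $\frac{\sqrt L}{4}(A,y)$ the *normalized instance*. By (3.3) and $\epsilon^2=144/\kappa$, its matrix satisfies $\delta_{3k}\le\delta$. Each algorithm produces the same iterates on the normalized instance with step size $\alpha$ as on $(A,y)$ with step size $\alpha L/16$.

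**Theorem 3.3.**

(i) *Let $\delta_{2k}(A)\le\delta$ and $y=Ax+\nu$, where $x$ is $s$-sparse. Suppose that $\beta=0$ and*
$$\frac1\mu\sqrt{\frac{18s}k}\le\alpha\le\frac1L.\tag{3.5}$$
*Then the iterates of HBOT and HBOTP satisfy, for $p\ge1$,*
$$\|x^p-x\|\le\mu^{-1/2}\Big[(1-\alpha\mu/2)^{(p-1)/2}\,r_1+2\|\nu\|\Big].$$

(ii) *Assume (3.1) and $\kappa\ge2000\sqrt{k/s}$. On the normalized instance, HBOT and HBOTP started from $x^0=x^1=\hat x$ remain at $\hat x\ne x$ for all sequences $\alpha_p>0$, $\beta_p\ge0$.*

*Proof.* (i) We follow the argument of [7]. Put $z=x^p$, $g=A^T(y-Az)$ and $u=z+\alpha g$. Both algorithms satisfy
$$f(x^{p+1})\le f(\mathcal H_k(u)).\tag{3.6}$$
By (2.1) and $\alpha L\le1$, every $k$-sparse $v$ satisfies
$$f(v)\le F(v):=f(z)-2\langle g,v-z\rangle+\|v-z\|^2/\alpha .$$
The function $F$ differs from $\|v-u\|^2/\alpha$ by a constant, so $\mathcal H_k(u)$ minimizes it over the $k$-sparse vectors. Hence $f(x^{p+1})\le F(v)$ for every $k$-sparse $v$. In particular, $f(x^{p+1})\le f(z)$.

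Suppose that $f(z)\ge f(x)$. Let $S=\operatorname{supp}(x)$, and choose $\Lambda\supseteq\operatorname{supp}(z)$ with $|\Lambda|=k$. Put $\Omega=\Lambda\cup S$ and $\gamma=\|g_\Omega\|$. Lemma 2.2(iii) gives $\|x-z\|\le2\gamma/\mu$, and so
$$\|u_{\Lambda\setminus S}\|\le\|x-z\|+\alpha\gamma\le3\gamma/\mu .$$
Let $Y$ consist of the $|S\setminus\Lambda|$ indices in $\Lambda\setminus S$ with the smallest $|u_i|$. Since $|Y|/|\Lambda\setminus S|\le s/k$, condition (3.5) yields
$$\|u_Y\|^2\le\frac{9s\gamma^2}{k\mu^2}\le\frac{\alpha^2\gamma^2}2 .$$
The vector $v=u_{\Omega\setminus Y}$ is $k$-sparse, and $v-z=\alpha g_\Omega-u_Y$. Using Lemma 2.2(iii) again,
$$f(x^{p+1})\le F(v)=f(z)-\alpha\gamma^2+\frac{\|u_Y\|^2}{\alpha}\le f(z)-\frac{\alpha\mu}2\big(f(z)-f(x)\big).$$
Together with monotonicity, this gives $r_p^2\le\|\nu\|^2+(1-\alpha\mu/2)^{p-1}r_1^2$. The claim follows from
$$\sqrt\mu\,\|x^p-x\|\le r_p+\|\nu\|.\tag{3.7}$$

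(ii) As all step sizes are allowed, we may work with the unnormalized pair $(A,y)$. The hypothesis gives $6\epsilon^2=864/\kappa\le\sqrt{\ell/k}$. By (3.2), the entries of $\hat g$ are therefore at most
$$\max\big\{|D|^{-1/2},\ 2\epsilon/\sqrt\ell\big\}\le\frac{\eta}{3\sqrt k}.$$
The entries of $\hat x$ on $T$ exceed $\eta/\sqrt k$.

If $x^p=x^{p-1}=\hat x$, then $u:=u^p=\hat x+\alpha_p\hat g$. Let $X\ne T$ be any set of $k$ indices. The vector $u_X-\hat x=\alpha_p\hat g_{X\setminus T}-\hat x_{T\setminus X}$ vanishes on $V\cup Z$. By (2.1) and (3.4),
$$f(u_X)-f(\hat x)\ge\Big(\frac{\alpha_p^2}3-2\alpha_p\Big)\|\hat g_{X\setminus T}\|^2+\frac13\|\hat x_{T\setminus X}\|^2\ge\frac{\|\hat x_{T\setminus X}\|^2-9\|\hat g_{X\setminus T}\|^2}3 .$$
The right side is positive because $|T\setminus X|=|X\setminus T|\ge1$. So step S2 selects $T$, and both algorithms return $\hat x$. ∎

**Corollary 3.4.** *If $s\ge4$ and $k\ge256s$, then HBOT and HBOTP satisfy*
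$$\sqrt{k/(18s)}\le\kappa^*(k,s)\le2000\sqrt{k/s}.$$

*Proof.* For the left inequality, use Theorem 3.3(i) with $\alpha=1/L$. For the right one, use part (ii) with $\kappa=2000\sqrt{k/s}$, which satisfies (3.1). The same instance excludes every larger $\delta$. ∎

## 4 Analysis of HBROTP$\omega$

We first follow the algorithm on the unnormalized pair $(A,y)$ of Example 3.1. Three observations apply whenever a nonnegative vector $v\in E$ is compressed to $v'=v\circ w$.

**(a)** The vector $v'$ lies in $E$. Indeed, $f$ is strictly convex on the vectors vanishing on $Z$, so $v'$ is unique. The problem is invariant under permutations within the six blocks, and hence so is $v'$. In particular, $w$ is constant on every block on which $v\ne0$.

**(b)** Any weights in $[0,1]$ on the six blocks with sum at most $k$ can be completed on $Z$ to a point of $\mathcal P^k$.

**(c)** If $v'_l>0$, then $(A^T(y-Av'))_l\ge0$. To see this, apply Lemma 2.3 with an index $i\in Z$ for which $w_i<1$.

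**Lemma 4.1.** *In Example 3.1, let $v^0=[u_1,u_2,\eta,\alpha,2\alpha\epsilon,0]$ with $u_1\ge M^2+1$ and $u_2\ge M$. Suppose that*
$$0<\alpha<\frac1{4\epsilon^2}\sqrt{\frac\ell k}\qquad\text{or}\qquad\alpha>52\epsilon^2.\tag{4.1}$$
*Then, after $\omega$ compressions, $\operatorname{supp}\mathcal H_k(v^\omega)=T$.*

*Proof.* By (a), we can write $v^j=[v^j_1,v^j_2,\eta-a_j,b_j,c_j,0]$. The numbers $a_j,b_j,c_j$ are nonnegative, and $b_j,c_j$ are nonincreasing in $j$. The residual is
$$y-Av^j=[\rho^j_1,\ \rho^j_2,\ a_j+c_j,\ 1-b_j-(1+\epsilon)c_j,\ 1+(1-\epsilon)c_j,\ -c_j],\tag{4.2}$$
where
$$\rho^j_1=M^2-v^j_1+\frac{v^j_2}M-\frac{\eta c_j}{M^2},\qquad\rho^j_2=M-v^j_2+\frac{b_j+2\epsilon c_j}M .$$

*Step 1: bounds on the residual and the gradient.* By (b), $\hat x$ is a candidate in the first compression, so $f(v^1)\le2$. The fifth coordinate in (4.2) is at least $1$. The third and fourth therefore have modulus at most $1$ when $j=1$. This gives $a_1\le1$ and $b_1+c_1\le2$.

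For $j\ge2$, the vector $(v^{j-1})_T$ is a candidate, and it lies within distance $2$ of $v^{j-1}$. Since $\|B\|\le4$, we get $\|y-Av^j\|\le\|y-Av^{j-1}\|+8$. Thus
$$|\rho^j_1|,\ |\rho^j_2|\le8\omega=0.08\,\epsilon M\qquad(1\le j\le\omega).\tag{4.3}$$

Let $h^j=A^T(y-Av^j)$, and denote its third, fourth and fifth bracket coordinates by $H^j_J,H^j_D,H^j_U$. Multiply (4.2) by $B^T$. By (4.3), the terms containing $\rho^j_1$ or $\rho^j_2$ contribute at most $\epsilon$ in modulus to each of these coordinates. Hence, for $j\ge1$,
$$H^j_J=a_j+c_j,\qquad\big|H^j_D-1+b_j+(1+\epsilon)c_j\big|\le\epsilon,\qquad H^j_U\le3\epsilon-a_j-b_j-4c_j.\tag{4.4}$$
Observation (c) now gives, for $j\ge1$,
$$b_j\le1.1,\qquad\text{and}\qquad a_j+b_j+4c_j\le3\epsilon\ \text{ whenever }c_j>0.\tag{4.5}$$

*Step 2: $a_j\le\eta/2$ for all $j$.* Suppose that $j$ is the first index at which this fails. Then $j\ge2$, $w^j<1$ on $J$, and $c_j=0$ by (4.5). For $i\in J$,
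$$v^{j-1}_ih^j_i=\frac{(\eta-a_{j-1})a_j}{k-2}>\frac{\eta^2}{4k}\ge\frac9{4|D|}.$$
Since $|T|=k$ and $w^j<1$ on $J$, some $l\notin T$ has $w^j_l>0$. Lemma 2.3 gives $v^{j-1}_lh^j_l>9/(4|D|)$. In particular $v^j_l\ne0$, which forces $l\in D$. But (4.4) and (4.5) give $v^{j-1}_lh^j_l=b_{j-1}H^j_D/|D|\le1.21/|D|$, a contradiction.

*Step 3: if $\alpha>52\epsilon^2$, then $c_1=0$.* Suppose that $c_1>0$. By (4.4) and (4.5),
$$a_1\le H^1_J\le3\epsilon,\qquad H^1_D\ge1-4\epsilon\ge0.6 .$$
On $J$ we have $w^1=1-\epsilon a_1\ge1-3\epsilon^2>0$. The total weight outside $J$ is thus at most $2+3\epsilon^2k<|D|$, so $w^1<1$ on $D$. Lemma 2.3, with $i\in D$ and $l\in J$, yields
$$\frac{0.6\,\alpha}{|D|}\le\frac{\eta\cdot3\epsilon}{k-2}.$$
Hence $\alpha\le50\epsilon^2k/(k-2)<52\epsilon^2$, a contradiction.

*Step 4: thresholding.* Put $\lambda=\eta/(2\sqrt k)$. By Step 2, the entries of $v^\omega$ on $J$ exceed $\lambda$. By (4.3), so do $v^\omega_2\ge M-8\omega$ and $v^\omega_1\ge M^2-8\omega-1$.

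The entries on $D$ are at most $1.1/\sqrt{|D|}\le1.1\eta/(3\sqrt k)<\lambda$. In the first case of (4.1), the entries on $U$ are at most $2\alpha\epsilon/\sqrt\ell<\lambda$. In the second case they vanish by Step 3. All other entries are zero. So the $k$ largest entries are exactly those on $T$. ∎

The next lemma shows that the algorithm reaches $\hat x$ from zero, and that it arrives with no momentum on $J$.

**Lemma 4.2.** *In Example 3.1, let $x^0=x^1=0$. For all $\alpha_1,\alpha_2>0$ and $\beta_1,\beta_2\ge0$, HBROTP$\omega$ produces $x^2=[M^2,0,\eta,0,0,0]$ and $x^3=\hat x$.*

*Proof.* Suppose that $v^0\in E$ is nonnegative and supported in $T$. By (b), $v^1$ is the unique minimizer of $f$ over the box $0\le v\le v^0$. Later compressions leave it unchanged, so $v^\omega=v^1$. For $t=[t_1,t_2,t_3,0,0,0]$,
$$f(t)=(M^2-t_1+t_2/M)^2+(M-t_2)^2+(\eta-t_3)^2+2.\tag{4.6}$$

Multiplication by $B^T$ gives $A^Ty=[M^2,0,\eta,0,0,0]$. In the first iteration, therefore, $v^\omega=\min\{\alpha_1,1\}A^Ty$, whose support is $\{1\}\cup J$. The stated vector $x^2$ satisfies
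$$y-Ax^2=[0,M,0,1,1,0],\qquad A^T(y-Ax^2)=[0,M,0,0,0,0].$$
So it is the least squares solution on this support.

Next, $u^2=[(1+\beta_2)M^2,\ \alpha_2M,\ (1+\beta_2)\eta,\ 0,0,0]$. Let $t$ minimize (4.6) over the corresponding box. Then $t_3=\eta$. Also $t_1>0$, because $\partial f/\partial t_1<0$ at $t_1=0$. If $t_2=0$, then $t_1=M^2$ and $\partial f/\partial t_2=-2M<0$, which is impossible. Hence $t$ has support $T$, and $x^3=\hat x$. ∎

We now turn to general matrices and prove a one-step estimate for intermediate step sizes.

**Lemma 4.3.** *Let $\delta_{2k}(A)\le\delta$ and $y=Ax+\nu$, where $x$ is $s$-sparse. Suppose that*
$$\frac{10}\mu\sqrt{\frac sk}\le\alpha\le\frac{\mu}{1000\,\omega^2L^2},\qquad0\le\beta\le\frac{\alpha\mu}{20}.\tag{4.7}$$
*Then the iterates of HBROTP$\omega$ satisfy, for $p\ge2$,*
$$r_{p+1}^2\le\Big(1-\frac1{6\kappa}\Big)R^2,\qquad\text{where }R=\max\{r_p,\ r_{p-1},\ 3\|\nu\|\}.$$

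*Proof.* Put $z=x^p$, $\Lambda=\operatorname{supp}(z)$, $S=\operatorname{supp}(x)$ and $g=A^T(y-Az)$. Since $z$ comes from a pursuit step, $g_\Lambda=0$. Write
$$u^p=z+d,\qquad d=\alpha g+\phi,\qquad\phi=\beta(x^p-x^{p-1}),$$
and let $X=\operatorname{supp}\mathcal H_k(v^\omega)$. The RIP gives
$$\|\phi\|\le\frac{2\beta R}{\sqrt\mu}\le\frac{\alpha\sqrt\mu\,R}{10},\qquad\|z_{\overline S}\|\le\|z-x\|\le\frac{4R}{3\sqrt\mu}.\tag{4.8}$$
Set $\tau=1.1\alpha L$ and $\xi=R/(10\sqrt{\omega\kappa})$. By (4.7), $\omega\tau\le0.0011/(\omega\kappa)$. Lemma 2.2(i), (ii) and (4.8) give
$$\sqrt L\,\|d_\Omega\|\le\tau R,\qquad\|A(d\circ W)\|\le\tau R\tag{4.9}$$
whenever $|\Omega|\le k$, $W\in[0,1]^n$ and $\mathbf e^TW\le k$.

*Step 1: the old entries change little.* Let $W^0=\mathbf e$, $W^j=w^1\circ\cdots\circ w^j$ and $z^j=z\circ W^j$. Then $v^j=z^j+d\circ W^j$. Compare $w^j$ with the indicator vector of a set of $k$ indices containing $\Lambda$. By (4.9), for $j\ge1$,
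$$\|y-Av^j\|\le\|y-Az^{j-1}\|+\tau R,\qquad\|y-Az^j\|\le\|y-Av^j\|+\tau R .$$
By induction,
$$\|y-Av^j\|,\ \|y-Az^j\|\le r_p+2\omega\tau R\qquad(1\le j\le\omega).\tag{4.10}$$
As $g_\Lambda=0$, identity (2.1) gives
$$\|A(z^j-z)\|^2=f(z^j)-f(z)\le4\omega\tau(1+\omega\tau)R^2\le(0.7\xi)^2 .$$
We also have $2\tau R\le0.3\xi$.

The choice of $X$ implies $\|v^\omega_{\Lambda\setminus X}\|\le\|v^\omega_{X\setminus\Lambda}\|\le\|d_{X\setminus\Lambda}\|$. Consequently,
$$\sqrt L\,\|z^\omega_{\Lambda\setminus X}\|\le\sqrt L\big(\|d_{X\setminus\Lambda}\|+\|d_{\Lambda\setminus X}\|\big)\le2\tau R .$$
Combining these bounds with (4.9), we obtain
$$\|A(v^j-z)\|\le\xi\quad(1\le j\le\omega),\qquad\|A(z^\omega_X-z)\|\le\xi.\tag{4.11}$$

If $r_p\le0.9R$, then $r_{p+1}^2\le f(z^\omega_X)\le r_p^2+\xi^2\le0.82R^2$, and the lemma holds. From now on assume $r_p>0.9R$. Lemma 2.2(iii) then gives
$$\|g_S\|^2\ge\mu(r_p^2-\|\nu\|^2)\ge0.69\,\mu R^2.\tag{4.12}$$

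*Step 2: $X$ captures most of $g_S$.* Let $h^j=A^T(y-Av^j)$. Let $S_1$ consist of those $i\in S$ for which $|\phi_i|>\alpha|g_i|/2$, or $|h^j_i-g_i|>|g_i|/2$ for some $1\le j\le\omega$. By (4.8), (4.11) and Lemma 2.2(i),
$$\|g_{S_1}\|^2\le\frac{4\|\phi\|^2}{\alpha^2}+4\sum_{j=1}^\omega\|(h^j-g)_S\|^2\le0.04\mu R^2+4\omega L\xi^2=0.08\,\mu R^2.\tag{4.13}$$

Now take $i\in S\setminus(S_1\cup X)$ with $g_i\ne0$. Then $z_i=0$, so $|u^p_i|\ge\alpha|g_i|/2$ and $u^p_ih^j_i\ge\alpha g_i^2/4$ for $1\le j\le\omega$. We claim that
$$\frac{(k-s)\alpha^2g_i^2}4\le\frac{2R^2}\mu.\tag{4.14}$$

**Case 1.** $w^j_i<1$ for some $j$. For the first such $j$ we have $v^{j-1}_i=u^p_i$. Multiply the inequality of Lemma 2.3 by $w^j_l$ and sum over $l\notin S$. These weights total at least $k-s$, so
$$\frac{(k-s)\alpha g_i^2}4\le\langle v^j_{\overline S},h^j\rangle\le\|Av^j_{\overline S}\|\,\|y-Av^j\| .$$
By (4.8)–(4.10), the right side is at most $(\frac43\sqrt\kappa+\tau)(1+2\omega\tau)R^2\le2\sqrt\kappa R^2$. This implies (4.14), because $\alpha\mu\sqrt\kappa\le\alpha L\le1$.

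**Case 2.** $w^j_i=1$ for all $j$. Then $v^\omega_i=u^p_i\ne0$, although $i\notin X$. So $|X|=k$, and $|u^p_l|\ge|v^\omega_l|\ge|u^p_i|$ for every $l\in X$. By (4.8) and (4.9),
$$\frac{(k-s)\alpha^2g_i^2}4\le\|u^p_{X\setminus S}\|^2\le\Big(\frac{4R}{3\sqrt\mu}+\frac{\tau R}{\sqrt L}\Big)^2\le\frac{2R^2}\mu .$$

This proves (4.14). Condition (4.7) gives $\alpha^2\mu^2\ge100s/k$, and hence $k\ge100s$. Summing (4.14) over at most $s$ indices yields
$$\|g_{S\setminus(S_1\cup X)}\|^2\le\frac{8sR^2}{\alpha^2\mu(k-s)}\le0.09\,\mu R^2 .$$
Together with (4.12) and (4.13), this shows that $\|g_X\|^2\ge\mu R^2/2$.

*Step 3: the pursuit step.* Let $\gamma=\|g_X\|/\sqrt L$, so that $\gamma\ge R/\sqrt{2\kappa}\ge7\xi$. The vector $z^\omega_X+g_X/L$ is supported in $X$. By (2.1), (4.11) and $g_\Lambda=0$,
$$r_{p+1}^2\le f(z^\omega_X+g_X/L)\le r_p^2-2\gamma^2+(\gamma+\xi)^2\le R^2-\frac{34}{49}\gamma^2\le\Big(1-\frac1{3\kappa}\Big)R^2 .$$
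This completes the proof. ∎

The main result combines the three lemmas.

**Theorem 4.4.** *Let $\omega\ge1$.*

(i) *Let $\delta_{2k}(A)\le\delta$ and $y=Ax+\nu$, where $x$ is $s$-sparse. Suppose that $(\alpha,\beta)$ satisfies (4.7); such a pair exists whenever $k\ge(100\,\omega\kappa)^4s$. Then the iterates of HBROTP$\omega$ satisfy, for $p\ge2$,*
$$\|x^p-x\|\le\mu^{-1/2}\Big[\Big(1-\frac1{6\kappa}\Big)^{(p-2)/4}\max\{r_1,r_2\}+4\|\nu\|\Big].$$

(ii) *Assume (3.1). There are a matrix with $\delta_{3k}\le\delta$ and an $s$-sparse signal $x$ with the following property. Run HBROTP$\omega$ on the noiseless measurements from $x^0=x^1=0$, with any $\beta_p\ge0$ and any positive step sizes*
$$\alpha_p\notin\Big[\frac1{81\mu}\sqrt{\frac sk},\ \ 1.2\cdot10^5\,\frac\mu{L^2}\Big].\tag{4.15}$$
*Then $x^p=\hat x\ne x$ for all $p\ge3$. If also $k\le(\kappa/3600)^4s$, the interval in (4.15) is empty, and the failure occurs for every sequence of parameters.*

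*Proof.* (i) Let $\theta=(1-1/(6\kappa))^{1/4}$. Lemma 4.3 and induction give
$$r_p\le\max\big\{\theta^{p-2}\max\{r_1,r_2\},\ 3\|\nu\|\big\}\qquad(p\ge1).$$
Now apply (3.7).

(ii) Take the normalized instance of Example 3.1. Its iterates are those of $(A,y)$ with the step sizes $\alpha'_p=\alpha_pL/16$. If $\alpha_p$ is below the left endpoint in (4.15), then
$$\alpha'_p<\frac1{9\epsilon^2}\sqrt{\frac sk}<\frac1{4\epsilon^2}\sqrt{\frac\ell k}.$$
If it is above the right endpoint, then $\alpha'_p>7500/\kappa>52\epsilon^2$. So every $\alpha'_p$ satisfies (4.1).

By Lemma 4.2, $x^3=\hat x$ and $x^3-x^2=[1,M,0,0,0,0]$. Suppose that $x^3=\dots=x^p=\hat x$. Then $x^p-x^{p-1}$ is nonnegative and supported in $\{1,2\}$. By (3.2), $u^p$ has the form required in Lemma 4.1. The selected support is therefore $T$, and $x^{p+1}=\hat x$.

Finally, the interval is empty when $\kappa^2>81\cdot1.2\cdot10^5\sqrt{k/s}$. This holds if $k\le(\kappa/3600)^4s$. ∎

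**Corollary 4.5.**

(i) *If $s\ge4$ and $k\ge256s$, then HBROTP$\omega$ satisfies*
$$\frac1{100\,\omega}\Big(\frac ks\Big)^{1/4}\le\kappa^*(k,s)\le3600\Big(\frac ks\Big)^{1/4}.$$

(ii) *Fix $\alpha>0$, and define $\delta<1$ by $\kappa=1.2\cdot10^5/\min\{\alpha,1\}$. For every $\omega$ and every $k\ge\kappa/144$, there are a matrix with $\delta_{3k}\le\delta$ and a $4$-sparse signal that HBROTP$\omega$, started from zero with step size $\alpha$, fails to recover for every $\beta\ge0$.*

*Proof.* The left inequality in (i) is trivial if its left side is below $1$. Otherwise it follows from Theorem 4.4(i). For the right inequality, apply Theorem 4.4(ii) with $\kappa=3600(k/s)^{1/4}$, which satisfies (3.1). For (ii), take $s=4$ in Theorem 4.4(ii). The right endpoint in (4.15) is then $\min\{\alpha,1\}/L<\alpha$. ∎

**Remark 4.6.**

(i) For fixed $\omega$, the endpoints in (4.7) and (4.15) differ only by constant factors. Both ends of the step size window are therefore sharp in order. By contrast, Theorem 3.3(i) lets the exact algorithms use $\alpha=1/2$ for every $\delta<1$, provided that $k\ge72s/\mu^2$.

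(ii) The proof of Theorem 3.3(i) uses only (3.6) and the $k$-sparsity of the iterates, so it also applies to IHT and HTP. When $18\kappa^2s\le k\le(\kappa/3600)^4s$, these methods solve the very instance on which HBROTP$\omega$ fails for all parameters. The same proof suggests a repair. If HBROTP$\omega$ accepts the IHT iterate with step size $1/L$ whenever that has the smaller residual, then $k\ge18\kappa^2s$ suffices.

(iii) Assuming the RIP of a higher order does not help. For any $K\ge3k$, taking $|Z|=2K$ in Example 3.1 gives $\delta_K\le\delta$ for the normalized instance, and all the proofs are unchanged.

## 5 Conclusions

Overestimating the sparsity allows the RIP bounds for HBOT, HBOTP and HBROTP$\omega$ to approach $1$. For $s\ge4$ and $k\ge256s$, the smallest possible gap $1-\delta$ is of order $(s/k)^{1/2}$ for the two exact algorithms. For the relaxed pursuit with fixed $\omega$ it is of order $(s/k)^{1/4}$. Neither momentum nor adaptive step sizes change these orders. In this worst-case sense, the relaxed pursuit needs the square of the sparsity ratio that suffices for exact optimal thresholding or for plain hard thresholding.

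The constants are too large for the results to bear on the experiments in [10]. The sharp constants, the dependence on $\omega$, and the order for HBROT$\omega$ are not determined here.
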